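# Facets and Optimization for Weak Majorization on an Arbitrary Set of Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subseteq\{1,\dots,n\}$ and let an integer $b_r$ be given for each $r\in K$. We study the convex hull $Q(b)$ of the integer vectors whose $r$ largest components sum to at most $b_r$ for all $r\in K$. Dahl, and Dahl and Margot, described $Q(b)$ when $K=\{1,\dots,k\}$ and the bounds are the partial sums of a decreasing vector. We characterize the facets for all $K$ and $b$. The decisive parameter is the number $p$ of indices at which $b$ fails to be concave; the earlier case has $p=1$. Each facet has at most $2^p$ distinct nonzero coefficients. For fixed $p\ge1$ there are at most $n^{2^p}(\log n)^{O(1)}$ facets up to permutation, and they can be listed in polynomial time. The first bound is attained for every $p\ge 1$, and the second is attained up to the logarithmic factor. For $p=1$ we give the inequalities in closed form, also under integral lower and upper bounds on the variables. When $p$ is unrestricted, linear optimization over $Q(b)$ is NP-hard, already when $K$ is the set of even sizes.

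*Keywords:* Majorization; integer hull; polyhedral combinatorics.

## 1 Introduction

Weak majorization compares two vectors through the sums of their $r$ largest components, for all $r$; the standard reference is [15]. The vectors weakly majorized by a given integral vector form a polyhedron defined by a submodular function, and this polyhedron is integral by a theorem of Edmonds [9]. Integrality may be lost when only some values of $r$ are compared.

Dahl [6] introduced *weak $k$-majorization*, where the comparison is made for $r=1,\dots,k$. His main result (Theorem 14 of [6]) concerns a positive, strictly decreasing integral majorant $q$. It states that the integer hull $Q(q;k)$ is described by the set size inequalities and the $q$-average inequalities. Up to permutation these are $O(n^2)$ inequalities, each with at most two distinct nonzero coefficients. A complete and nonredundant description appeared in Dahl and Margot [7]. We know of no later description of the facets for general sets of sizes.

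Two other lines of work are related. Kim, Tawarmalani and Richard [12] give an extended formulation for the convex hull of a symmetric set, provided that the convex hull of its nonincreasing members is known. In our setting that hull is the unknown. Balas et al. [1] study convex hulls of unions of polymatroids. Our sets are unions of this kind, indexed by integer vectors.

Here we allow any set $K$ of sizes and any integral bounds $b_r$. We call an index at which $b$ is not concave a *pivot*, and let $p$ be the number of pivots. Weak $k$-majorization has the single pivot $k$. The case $p=0$ is immediate, and for $p\ge1$ we prove the following.

- We give a complete and nonredundant linear description of the integer hull. Its inequalities have at most $2^p$ distinct nonzero coefficients. For fixed $p$ they form at most $n^{2^p}(\log n)^{O(1)}$ classes under permutation, which can be listed in polynomial time (Theorem 7).
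- For $p=1$ the description is a closed formula, which contains Dahl's theorem and extends to integral bounds $l\le x\le u$ (Corollary 9 and Theorem 10). For $p\ge2$ it is a rule in terms of lattice polytopes in $\mathbb R^p$.
- For each fixed $p$ there are instances with $\Omega(n^{2^p})$ classes of facets that have exactly $2^p$ distinct nonzero coefficients (Theorem 11).
- Optimization is polynomial for fixed $p$ (Proposition 2). It is NP-hard when the comparison with a majorant, given in binary, is made for the even sizes only (Theorem 13).

The number $2^p$, and the minimality arguments in section 3.1, come from the work of Doignon [8], Bell [2] and Scarf [16] on lattice points in convex sets. Other borrowed ideas are credited where they are used.

Section 2 reduces the problem to $p$ integer variables. The linear description is derived in section 3, and section 4 shows that its bounds are sharp. The hardness result is in section 5.

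**Notation.** We put $\mathbb N_t=\{1,\dots,t\}$ and $a^+=\max\{a,0\}$. For $x\in\mathbb R^n$ we write $x(S)=\sum_{j\in S}x_j$, and $x_{[j]}$ is the $j$'th largest component. The function $L_x(t)=\sum_{j\le t}x_{[j]}$, $t=0,\dots,n$, is concave, and $x(S)\le L_x(|S|)$ for all $S$. The number of *levels* of an inequality is the number of its distinct nonzero coefficients. Inequalities that are positive multiples of each other are identified, and a *class* is an orbit of inequalities under permutation of the variables. For polyhedral theory see [17].

## 2 Weak $K$-majorization and optimization

Let $K\subseteq\mathbb N_n$ be nonempty and let $b_r\in\mathbb Z$ for $r\in K$. Define
$$P(b)=\{x\in\mathbb R^n\mid x(S)\le b_{|S|}\text{ whenever }|S|\in K\},\qquad Q(b)=\operatorname{conv}(P(b)\cap\mathbb Z^n).$$
The polyhedron $Q(b)$ is symmetric and full-dimensional, and $Q(b)-\mathbb R^n_+=Q(b)$. If $b_r=L_q(r)$ for a vector $q\in\mathbb Z^n$, we say that the points of $P(b)$ are *weakly $K$-majorized* by $q$.

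Put $b_0=0$ and $b_t=+\infty$ for $t\in\mathbb N_n\setminus K$. A *pivot* is an index $r\in K$ with $r<n$ and
$$b_{r-1}+b_{r+1}>2b_r .$$
Let $R$ be the set of pivots and $p=|R|$. For weak $K$-majorization every pivot is an endpoint of a maximal interval of $K$.

If $p=0$, then either $K=\{n\}$, or $K=\mathbb N_n$ and $b$ is concave. In both cases $P(b)=Q(b)$, in the second by [9]. From now on $p\ge1$.

We attach a slope $m_r$ to each pivot. It plays the role of the threshold variable in the usual linear formulation of $L_x(r)\le b_r$; see [12]. Let
$$C=\{m\in\mathbb R^R\mid rm_r\le b_r\text{ for all }r\in R\},\qquad M=C\cap\mathbb Z^R,$$
and define
$$g_m(t)=\min\Big\{b_t,\ \min_{r\in R}\big(b_r+(t-r)m_r\big)\Big\},\qquad t=0,\dots,n. \tag{1}$$
Let $q^m_j=g_m(j)-g_m(j-1)$ for $j\in\mathbb N_n$. The vectors $q^m$ generalize the rounded $q$-averages of [6].

**Lemma 1.** *(i) For each $t$, $g_m(t)$ is a concave function of $m$.*

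*(ii) For $m\in M$, the vector $q^m$ is integral and nonincreasing, $L_{q^m}=g_m$, and $q^m\in P(b)$.*

*(iii) For each $x\in P(b)\cap\mathbb Z^n$ there is an $m\in M$ with $L_x\le g_m$.*

**Proof.** Part (i) is clear from (1).

For (ii), note that $g_m$ is integral, $g_m(0)=0$ and $g_m\le b$. It remains to show that $g_m(t-1)+g_m(t+1)\le2g_m(t)$ for $0<t<n$. This holds if the minimum in (1) is attained by one of the affine functions, since that function bounds $g_m$ from above. Otherwise $g_m(t)=b_t$ with $t\in K\setminus R$, and we use $b_{t-1}+b_{t+1}\le2b_t$.

For (iii), let $m_r=x_{[r]}$. By concavity, $L_x(t)\le L_x(r)+(t-r)m_r\le b_r+(t-r)m_r$ for all $t$. The case $t=0$ gives $m\in M$. Since also $L_x\le b$, we get $L_x\le g_m$. □

**Proposition 2.** *Each vertex of $Q(b)$ is a permutation of some $q^m$ with $m\in M$. For fixed $p$, a rational linear function can be maximized over $Q(b)$ in polynomial time.*

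**Proof.** An objective $c$ with a negative component is unbounded. By symmetry we may therefore assume $c_1\ge\dots\ge c_n\ge c_{n+1}:=0$. With $w_t=c_t-c_{t+1}$ we have $c^Tx=\sum_t w_tx(\mathbb N_t)$. By Lemma 1, every integral $x\in P(b)$ satisfies $c^Tx\le\sum_tw_tg_m(t)=c^Tq^m$ for some $m\in M$. This gives the first statement.

Maximizing $\sum_tw_tg_m(t)$ over $M$ is a mixed-integer linear program with $p$ integer variables. Such programs are solvable in polynomial time for fixed $p$ [14]. □

## 3 Linear description of the integer hull

We first prove two lemmas on concave functions of integer variables. We then construct valid inequalities, decide which of them define facets, and show that there are no other facets.

### 3.1 Elementary sets

In this subsection $C\subseteq\mathbb R^p$ is any convex set and $M=C\cap\mathbb Z^p$.

A finite nonempty set $Z\subseteq\mathbb Z^p$ is *elementary* if every integral point of $\operatorname{conv}Z$ is a vertex of $\operatorname{conv}Z$. A *neighbor* of an elementary set $Z\subseteq M$ is a point $m\in M\setminus Z$ such that $Z\cup\{m\}$ is elementary. Two distinct points that are congruent modulo 2 have an integral midpoint. Hence
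$$|Z|\le2^p,\quad\text{and }Z\text{ has no neighbors if }|Z|=2^p. \tag{2}$$

For $p=1$ the elementary sets are the singletons and the pairs $\{m,m+1\}$. For $p=2$ they are the singletons and the vertex sets of primitive segments, of triangles of area $1/2$ and of parallelograms of area 1. Such a triangle has at most three neighbors.

**Lemma 3.** *Let $\Phi:C\to\mathbb R$ be concave and let $Z\subseteq M$ be elementary. If $\Phi=\alpha$ on $Z$ and $\Phi\le\alpha$ at all neighbors of $Z$, then $\Phi\le\alpha$ on $M$.*

**Proof.** Suppose not. Choose $z\in M$ with $\Phi(z)>\alpha$ so that $A=\operatorname{conv}(Z\cup\{z\})$ has as few integral points as possible. Then $z\notin Z$, so $z\notin\operatorname{conv}Z$, and $z$ is a vertex of $A$.

Let $y\ne z$ be an integral point of $A$, written as a convex combination of $Z\cup\{z\}$. If $z$ had positive weight, then $\Phi(y)>\alpha$, and $y$ would be a better choice than $z$. So every such combination uses only $Z$. As $Z$ is elementary, the combination is trivial, and $y$ is a vertex of $A$. Thus $z$ is a neighbor of $Z$, a contradiction. □

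**Lemma 4.** *Let $v:C\to\mathbb R^d$ have concave components, let $w\in\mathbb R^d$ be positive, and let $M^*$ be the set of maximizers of $w^Tv(m)$ over $M$. Suppose that $M^*$ contains $d$ points with affinely independent images under $v$. Then these points can be chosen to form an elementary set.*

**Proof.** Choose such points $m^1,\dots,m^d$ with as few integral points as possible in their convex hull. Let $y=\sum_i\lambda_im^i$ be an integral convex combination. Concavity gives $v(y)\ge\sum_i\lambda_iv(m^i)$. Since $w>0$ and the $m^i$ are maximizers, equality holds and $y\in M^*$.

By affine independence, it follows that no $m^i$ is a convex combination of the others. If $y$ is not one of the $m^i$, replace by $y$ some $m^i$ with $\lambda_i>0$. The images stay affinely independent and the convex hull loses the point $m^i$, a contradiction. □

### 3.2 The staircase inequalities

We return to the sets $C$ and $M$ of section 2. Let $T=\{t_1<\dots<t_d\}\subseteq\mathbb N_n$ be nonempty and put $t_0=0$. The sets $\{t_{i-1}+1,\dots,t_i\}$ are the *blocks* of $T$. Write $v_T(m)=(g_m(t))_{t\in T}$.

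Let $Z\subseteq M$ be an elementary set with $|Z|=d$. We call $(T,Z)$ *admissible* if the following two conditions hold.

- The $d$ vectors $v_T(m)$, $m\in Z$, are affinely independent, and the hyperplane through them has an equation $w^Ty=\alpha$ with $w>0$.
- Every neighbor $m$ of $Z$ satisfies $w^Tv_T(m)\le\alpha$.

Up to signs and a common factor, $\alpha$ and the $w_t$ are the maximal minors of the matrix with rows $(1,v_T(m))$, $m\in Z$. The *staircase inequality* of an admissible pair is
$$\sum_{t\in T}w_t\,x(\mathbb N_t)\le\alpha. \tag{3}$$
It has exactly $d$ levels, and $d\le 2^p$ by (2).

**Lemma 5.** *Every staircase inequality is valid for $Q(b)$, and so are its permutations.*

**Proof.** Lemmas 1(i) and 3 give $w^Tv_T(m)\le\alpha$ for all $m\in M$. Now use Lemma 1(iii) and symmetry. □

**Proposition 6.** *The staircase inequality (3) defines a facet of $Q(b)$ if and only if, for each block with at least two elements, some $q^m$ with $m\in M$ satisfies (3) with equality and is not constant on that block.*

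**Proof.** Let $F$ be the face induced by (3). It is invariant under permutations within blocks.

Assume the condition, and let $a^Tx$ be constant on $F$. For any two positions of a block, $F$ contains a point with different values in these positions. Exchanging the two values shows that $a$ is constant on each block. For $j>t_d$ we may decrease $x_j$ without leaving $F$, so $a_j=0$. Hence $a^Tx=\sum_{t\in T}w'_tx(\mathbb N_t)$ for some $w'$. Since $q^m\in F$ for $m\in Z$, and the vectors $v_T(m)$ span the hyperplane $w^Ty=\alpha$, the vector $w'$ is a multiple of $w$. So $F$ is a facet.

Conversely, let the condition fail for the block $\{s+1,\dots,t\}$. Let $x\in F$ be integral and choose $m$ as in Lemma 1(iii). As $w>0$ and $w^Tv_T(m)\le\alpha$, we have $x(\mathbb N_{t_i})=g_m(t_i)$ for all $i$. Thus $q^m\in F$, and $q^m$ has a constant value $\rho$ on the block.

For each $j$ in the block, $x(\mathbb N_s)+x_j\le g_m(s+1)$, so $x_j\le\rho$. These components sum to $g_m(t)-g_m(s)=(t-s)\rho$, so all of them equal $\rho$. Therefore $F$ satisfies the additional equation $x_{s+1}=x_{s+2}$ and is not a facet. □

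**Example.** Let $n=7$, $K=\{2,6\}$, $b_2=8$ and $b_6=17$, so $p=2$. Take $T=\{1,4,7\}$ and $Z=\{(3,1),(3,2),(4,1)\}$. The vectors $q^m$ are
$$(5,3,3,3,2,1,1),\qquad(5,3,3,2,2,2,2),\qquad(4,4,4,3,1,1,1),$$
and they determine the inequality
$$3x_1+2(x_2+x_3+x_4)+x_5+x_6+x_7\le37.$$
At the neighbors $(4,2)$, $(2,2)$ and $(4,0)$ the left-hand side takes the values 36, 36 and 37, so the pair is admissible. By Proposition 6 we have a facet with three levels.

### 3.3 Completeness

**Theorem 7.** *Let $K$ and $b$ be arbitrary, with $p\ge1$ pivots.*

*(i) The staircase inequalities that satisfy the condition of Proposition 6, together with their permutations, form a complete and nonredundant linear description of $Q(b)$. In particular, every facet has at most $2^p$ levels.*

*(ii) The description has $O(n^{2^p}(\log n)^{\gamma})$ classes, where $\gamma$ and the implied constant depend only on $p$. For fixed $p$, one inequality from each class can be listed in polynomial time.*

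The idea is to project a facet onto the sums over the level sets of its normal vector and to apply Lemma 4. This step does not need symmetry, and we state it in a form that will be used again.

Let $C\subseteq\mathbb R^p$ be convex and $M=C\cap\mathbb Z^p$. For each $S\subseteq\mathbb N_n$, let $f_m(S)$ be a concave function of $m\in C$. Let $Y\subseteq\mathbb Z^n$ be a nonempty set such that $Y-\mathbb Z^n_+=Y$ and $\operatorname{conv}Y$ is a polyhedron. Assume:

**(H1)** For each $x\in Y$ there is an $m\in M$ with $x(S)\le f_m(S)$ for all $S$.

**(H2)** For each $m\in M$ and each chain of sets there is an $x\in Y$ with $x(S)=f_m(S)$ for all $S$ in the chain.

**Proposition 8.** *Under these assumptions, each facet of $\operatorname{conv}Y$ is defined by an inequality $\sum_{i=1}^dw_ix(S_i)\le\alpha$ with $w>0$ and $\emptyset\ne S_1\subsetneq\dots\subsetneq S_d$. With $v(m)=(f_m(S_i))_{i\le d}$, the number $\alpha$ is the maximum of $w^Tv(m)$ over $M$. This maximum is attained on an elementary set of $d$ points whose images under $v$ are affinely independent.*

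**Proof.** The polyhedron is full-dimensional, and a facet-defining inequality $c^Tx\le\alpha$ has $c\ge0$. Decomposing $c$ into its level sets gives the stated form. By (H2), $w^Tv(m)\le\alpha$ for all $m\in M$.

The map $\pi(x)=(x(S_i))_{i\le d}$ is onto $\mathbb R^d$. The points of $Y$ on the facet affinely span the hyperplane $c^Tx=\alpha$, so their images under $\pi$ span the hyperplane $w^Ty=\alpha$. For such a point $x$, choose $m$ by (H1). Then $\pi(x)\le v(m)$ and $w^Tv(m)\le\alpha=w^T\pi(x)$, so $\pi(x)=v(m)$. Thus $\alpha$ is the maximum, and Lemma 4 applies. □

**Proof of Theorem 7.** By Lemma 1, the set $Y=P(b)\cap\mathbb Z^n$ and the functions $f_m(S)=g_m(|S|)$ satisfy (H1) and (H2). For (H2) we use a permutation of $q^m$. So by Proposition 8 every facet is defined by a permutation of a staircase inequality. Lemma 5 and Proposition 6 complete the proof of (i).

For (ii) we use two known results. Their combination to remove the dependence on the right-hand side is also known; see [3].

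(a) Let an integral constraint matrix have $e$ columns and subdeterminants at most $\Delta$ in absolute value. If an integer program with this matrix and its linear relaxation have finite optima, then each optimal integral solution is within $\ell_\infty$-distance $e\Delta$ of an optimal solution of the relaxation [17, Theorem 17.2].

(b) If a rational polyhedron in $\mathbb R^e$ is given by $k$ inequalities of encoding size at most $\varphi$, then its integer hull has at most $2k^e(6e^2\varphi)^{e-1}$ vertices [5]. For fixed $e$ they can be listed in polynomial time [11].

Below, all implied constants depend only on $p$. Fix $T$ with $|T|\le2^p$ and let
$$A_T=\{(m,y)\in\mathbb R^R\times\mathbb R^T\mid m\in C,\ y\le v_T(m)\}.$$
This is a pointed polyhedron of dimension $O(1)$. It is defined by $O(1)$ inequalities with integral coefficients of absolute value at most $n$. The projection of its integer hull on the $y$-space is
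$$D_T=\operatorname{conv}\{v_T(m)\mid m\in M\}-\mathbb R^T_+ .$$
By Lemmas 3 and 4, the staircase inequalities with index set $T$ correspond exactly to the facets $w^Ty\le\alpha$ of $D_T$ with $w>0$.

Each vertex of the integer hull of $A_T$ is optimal for some objective that has a unique optimum over $A_T$. By (a) it lies in an integral box of side $n^{O(1)}$ around one of the $O(1)$ vertices of $A_T$. Intersect $A_T$ with this box, translate by an integral vector so that the box contains the origin, and discard the inequalities of $A_T$ that hold on the whole box. The resulting system has inequalities of size $O(\log n)$.

By (b), the integer hull of $A_T$ therefore has $(\log n)^{O(1)}$ vertices. It has the same $O(1)$ extreme rays as $A_T$. Since $D_T$ has dimension $O(1)$, it has $(\log n)^{O(1)}$ facets, and they can be computed in polynomial time. There are $O(n^{2^p})$ sets $T$, which gives the bound.

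It remains to test the condition of Proposition 6. For a block $\{s+1,\dots,t\}$ with $t-s\ge2$, the condition says that $A_{T\cup\{s+1\}}$ has an integral point with
$$\sum_{j\in T}w_jy_j=\alpha,\qquad(t-s)y_{s+1}\ge(t-s-1)y_s+y_t+1,$$
where $y_0=0$. This is an integer program in fixed dimension, and it is solvable in polynomial time [14]. □

### 3.4 One pivot, and bounds on the variables

**Corollary 9.** *Under the assumptions of Proposition 8 with $p=1$, the polyhedron $\operatorname{conv}Y$ is described by the inequalities*
$$x(S)\le\sup_{m\in M}f_m(S)\qquad(S\subseteq\mathbb N_n), \tag{4}$$
$$\mu'x(S)+\mu\,x(S')\le\mu'f_m(S)+\mu f_m(S'). \tag{5}$$
*In (5), one of the sets $S,S'$ contains the other, $m,m+1\in M$, and both*
$$\mu=f_m(S)-f_{m+1}(S)\quad\text{and}\quad\mu'=f_{m+1}(S')-f_m(S')$$
*are positive.*

**Proof.** The right-hand side of (5) does not change when $f_m$ is replaced by $f_{m+1}$. So validity follows from (H1), (2) and Lemma 3. In Proposition 8, the case $d=1$ gives (4). In the case $d=2$ the elementary set is a pair $\{m,m+1\}$. The equation $w^Tv(m)=w^Tv(m+1)$, with $v(m)\ne v(m+1)$ and $w>0$, then gives (5). □

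Let us recover the theorem of [6]. Let $K=\mathbb N_k$ with $k<n$, let $b_r=q(\mathbb N_r)$ for a nonincreasing integral vector $q$, and put $\bar q_s=(b_k-b_s)/(k-s)$. For $s<k\le t$ we have
$$g_m(s)=b_s-(k-s)(m-\bar q_s)^+,\qquad g_m(t)=b_k+(t-k)m.$$
So (4) gives the set size inequalities and the inequalities $x(S)\le b_k+(|S|-k)\lfloor b_k/k\rfloor$ for $|S|>k$.

In (5) we need $s=|S|<k<t=|S'|$ and $m>\bar q_s-1$. If $m\ge\bar q_s$, the inequality reads $(t-k)x(S)+(k-s)x(S')\le(t-s)b_k$. This follows from $L_x(k)\le b_k$ and the concavity of $L_x$. Otherwise $m=\lfloor\bar q_s\rfloor$, $\mu'=t-k$ and $\mu=(k-s)(m+1-\bar q_s)$, and (5) is Dahl's $q$-average inequality.

We now add bounds on the variables, which destroy the symmetry. Let $l\le u$ be integral vectors with $l\in P(b)$; if $l\notin P(b)$ there are no feasible points. Define
$$M_l=\{m\in M\mid L_l\le g_m\},\qquad f_m(S)=\min_{A\subseteq\mathbb N_n}\big\{g_m(|A|)+u(S\setminus A)-l(A\setminus S)\big\}. \tag{6}$$

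**Theorem 10.** *The integer hull $Q'$ of $\{x\in P(b)\mid l\le x\le u\}$ is described by $x\ge l$ and inequalities with at most $2^p$ levels. If $p=1$, it is described by $x\ge l$, (4) and (5), with $f_m$ as in (6) and $M_l$ in place of $M$.*

**Proof.** Lowering a component $x_j$ to $l_j$ preserves feasibility. Hence $Q'$ contains the box $[l,x]$ for each $x\in Q'$, and $Q'=(Q'-\mathbb R^n_+)\cap\{x\mid x\ge l\}$. Let $Y=(Q'\cap\mathbb Z^n)-\mathbb Z^n_+$, so that $\operatorname{conv}Y=Q'-\mathbb R^n_+$.

By Lemma 1(i), $M_l$ is the set of integral points of a convex set, and $f_m(S)$ is concave in $m$. It suffices to check (H1) and (H2), and then to apply Proposition 8, (2) and Corollary 9.

For (H1) we may assume $x\in Q'\cap\mathbb Z^n$. Lemma 1(iii) gives an $m$ with $L_l\le L_x\le g_m$. The identity $x(S)=x(A)+x(S\setminus A)-x(A\setminus S)$ then gives $x(S)\le f_m(S)$.

For (H2), let $m\in M_l$. The function $h(A)=g_m(|A|)-l(A)$ is integral, nonnegative and submodular, with $h(\emptyset)=0$. By [9], the set
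$$\{y\mid 0\le y\le u-l,\ y(A)\le h(A)\text{ for all }A\}$$
is an integral polymatroid with rank function
$$S\mapsto\min_A\{h(A)+(u-l)(S\setminus A)\}=f_m(S)-l(S).$$
The greedy algorithm gives an integral point $y$ of this polymatroid that attains the rank on every set of a given chain. Then $x=l+y$ is as required. □

**Example.** Let $n=5$, $k=3$ and $q=(7,2,1)$, as in [6], and let $l=0$, $u=(5,7,7,7,7)$. Taking $S=\{1\}$, $S'=\mathbb N_4$ and $m=2$ in (5) gives
$$2x_1+x_2+x_3+x_4\le17.$$
This cuts off the midpoint of $(6,2,2,2,2)$ and $(4,3,3,3,3)$, which lies in $Q(q;3)$ and satisfies the bounds. So it is not enough to add the bounds to Dahl's system.

## 4 Facets with many levels

In this section we show that Theorem 7 is sharp, even for weak $K$-majorization.

**Theorem 11.** *For each $p\ge1$ there is an $\epsilon>0$ with the following property. For all sufficiently large $n$ there are a set $K\subseteq\mathbb N_n$ and a positive nonincreasing vector $q\in\mathbb Z^n$ such that the bounds $b_r=q(\mathbb N_r)$, $r\in K$, have exactly $p$ pivots, and $Q(b)$ has at least $\epsilon n^{2^p}$ classes of facets with exactly $2^p$ levels.*

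Put $N=2^p$. We use $p-1$ sawtooth functions to produce a function that is strictly convex on $N$ consecutive integers. The idea is adapted from the expansion of a parabola in sawtooth functions, as used by Yarotsky [18]. We then realize these functions as values $g_m(t)$.

**Lemma 12.** *There exist*

- *an elementary set $U=\{y^0,\dots,y^{N-1}\}\subseteq\mathbb Z^p$ with $y^0=0$ and $y^a_1=a$,*
- *positive rationals $\lambda_i$ and $\gamma_i$ for $1\le i<p$,*
- *a set $J\subseteq\{0,\dots,N-2\}$ with $0\in J$ and $|J|=N-p$, and rationals $\kappa_0=0$ and $\kappa_j\in(j,j+1)$ for $j\in J\setminus\{0\}$,*

*such that the following holds. Let $z_i(y)=y_{i+1}+\lambda_iy_i-\gamma_i$. Up to scaling, the $N$ functions*
$$-(y_1-\kappa_j)^+\ \ (j\in J),\qquad\phi_i=\lambda_iy_i-z_i^+\ \ (1\le i<p),\qquad\phi_p=y_p \tag{7}$$
*have exactly one nontrivial linear combination that is constant on $U$, and its coefficients can be taken positive.*

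**Proof.** For $1\le i<p$ let $h_i=2^{p-i}$ and $\nu_i=1/(2h_i)$. For a large integer $H$, put
$$\lambda_i=H-\nu_i(-H)^{1-i},\qquad\gamma_i=\nu_i/2,\qquad e_i=y_{i+1}+Hy_i.$$
The map $y\mapsto(y_1,e_1,\dots,e_{p-1})$ is unimodular. By induction, $(-H)^{1-i}y_i=y_1+\sum_{j<i}(-H)^{-j}e_j$, and therefore
$$z_i=e_i-\nu_i\Big(y_1+\tfrac12+\sum_{j<i}(-H)^{-j}e_j\Big). \tag{8}$$

Define $y^a$ by letting $y_1=a$ and letting $e_i$ be the integer nearest to $\nu_i(a+\frac12)$. If $a$ has binary digits $\delta_0,\dots,\delta_{p-1}$, then
$$e_i=\delta_{p-i}+\sum_{k>p-i}2^{k-p+i-1}\delta_k .$$
So the map $(\delta_{p-1},\dots,\delta_0)\mapsto(e_1,\dots,e_{p-1},y_1)$ is unitriangular. Hence $U$ is a unimodular image of $\{0,1\}^p$ and is elementary.

As $H\to\infty$, $z_i(y^a)$ tends to the nonzero number $\zeta_i(a)=e_i-\nu_i(a+\frac12)$. We take $H$ so large that the signs agree. When we pass from $a-1$ to $a$, the values $e_1,\dots,e_i$ and the sign of $z_i$ can change only if $h_i$ divides $a$. Consequently:

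(∗) Consider an interval of values of $a$ that contains no multiple of $h_i$, except possibly its first element. On this interval $y_{i+1}$, $|z_i|$ and $\phi_i$, evaluated at $y^a$, are affine functions of $a$.

*Existence.* Let $W_0=1$ and $W_i=1/(\lambda_1\cdots\lambda_i)$. Since $2\phi_i=\lambda_iy_i-y_{i+1}+\gamma_i-|z_i|$ for $i<p$, the linear terms telescope:
$$\sum_{i<p}2W_i\phi_i+W_{p-1}\phi_p=y_1-\sum_{i<p}W_i|z_i|+\text{const}. \tag{9}$$
Put $F(a)=a-\sum_{i<p}W_i|z_i(y^a)|$. For large $H$ we have $F(1)>F(0)$.

We claim that $F$ is strictly convex on $\{0,\dots,N-1\}$. Let $1\le a\le N-2$, and let $h$ be the even member of $\{a,a+1\}$. Then $h$ is an odd multiple of exactly one $h_i$. Consider the second difference of $F$ at $a$.

- By (∗), the terms with index less than $i$ contribute zero.
- The terms with index greater than $i$ contribute $o(W_i)$ as $H\to\infty$.
- At $h-2,h-1,h,h+1$ the values of $|\zeta_i|$ are $\frac12-\frac32\nu_i$, $\frac12-\frac12\nu_i$, $\frac12-\frac12\nu_i$, $\frac12-\frac32\nu_i$. So term $i$ contributes $W_i(\nu_i+o(1))$.

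This proves the claim for large $H$, and we now fix such an $H$.

Assign to each $a$ a rational line through $(a,F(a))$. For each of the disjoint pairs $\{0,1\}$ and $\{h_i,h_i+1\}$, assign their common chord to both members. For any other $a$, choose a line that lies strictly below all other points of the graph. Let
$$J=\{0,\dots,N-2\}\setminus\{h_1,\dots,h_{p-1}\}.$$
For $j\in J\setminus\{0\}$, the lines of $j$ and $j+1$ cross at a point $\kappa_j\in(j,j+1)$, where the slope increases by some $\omega_j>0$. With $\omega_0=F(1)-F(0)$ we obtain
$$F(a)=F(0)+\sum_{j\in J}\omega_j(a-\kappa_j)^+ .$$
Together with (9), this is a positive combination of (7) that is constant on $U$.

*Uniqueness.* It suffices to show that a constant combination without $\phi_p$ is trivial. So suppose that
$$\sum_{i<p}w_i\phi_i(y^a)-\sum_{j\in J}\omega'_j(a-\kappa_j)^+$$
does not depend on $a$. If all $w_i$ vanish, evaluation at $a=0,1,2,\dots$ gives $\omega'=0$.

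Otherwise let $i$ be the largest index with $w_i\ne0$, and put $h=h_i\ge2$. On $\{0,\dots,h+1\}$ the functions $y_i$ and $\phi_1,\dots,\phi_{i-1}$ are affine in $a$, by (∗). Hence so is
$$w_iz_i(y^a)^++\sum_{j\in J\setminus\{0\}}\omega'_j(a-\kappa_j)^+ .$$
We have $z_i(y^a)<0$ for $a<h$. So this affine function vanishes at $a=0,1$, and therefore on all of $\{0,\dots,h+1\}$. Evaluation at $a=2,\dots,h-1$ gives $\omega'_j=0$ for $1\le j\le h-2$. As $h\notin J$, we are left with
$$\omega'_{h-1}(a-\kappa_{h-1})=-w_iz_i(y^a)\qquad\text{for }a=h,\ h+1.$$
By (8), $z_i(y^h)>z_i(y^{h+1})>0$. So the right-hand side strictly decreases in absolute value from $h$ to $h+1$, and the left-hand side does not. This is a contradiction. □

**Proof of Theorem 11.** Take the data of Lemma 12. For a large integer $E$ let $\bar m_i=(p+1-i)E$, and define
$$\beta_1=\bar m_1+N-\tfrac12,\qquad\beta_{i+1}=\beta_i+\frac{\lambda_i\bar m_i+\bar m_{i+1}+\gamma_i}{1+\lambda_i}.$$
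For $y\in U$ consider the affine functions
$$\ell_0(\tau)=(\bar m_1+N)\tau,\qquad\ell_i^y(\tau)=\beta_i+(\bar m_i+y_i)(\tau-i)\quad(1\le i\le p),$$
and let $G_y$ be their pointwise minimum. Put
$$\sigma(\kappa)=1-\frac1{2(N-\kappa)},\qquad\tau_i=i+\frac{\lambda_i}{1+\lambda_i}\ \ (i<p),\qquad\tau_p=p+\tfrac12.$$
Direct substitution gives
$$(\ell_0-\ell_1^y)(\sigma(\kappa))=\frac{y_1-\kappa}{2(N-\kappa)},\qquad(\ell_i^y-\ell_{i+1}^y)(\tau_i)=\frac{z_i(y)}{1+\lambda_i}. \tag{10}$$

Fix $E$ so large that, for all $y\in U$, the slopes of the $p+1$ functions are positive and strictly decreasing, and $\ell_i^y$ crosses $\ell_{i+1}^y$ in $(i,i+1)$. The functions $\ell_0$ and $\ell_1^y$ cross at $\sigma(y_1)\in(0,1)$. These $p$ crossing points are therefore exactly the breakpoints of $G_y$. In particular $G_y(0)=0$ and $G_y(i)=\beta_i$.

For $\theta_0=0<\theta_1<\dots<\theta_N<p+1$, consider two conditions.

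(a) The vectors $(G_y(\theta_k))_{1\le k\le N}$, $y\in U$, are affinely independent, and the hyperplane through them has a positive normal.

(b) Each interval $(\theta_{k-1},\theta_k)$ contains a breakpoint of some $G_y$.

Both are open conditions on $\theta$. Let the $\theta_k$ be the points $\sigma(\kappa_j)$ and $\tau_i$ in increasing order. By (10), the values of $G_y$ at these points are the functions (7), up to positive factors and additive constants. So (a) holds by Lemma 12.

Now increase $\kappa_0$ slightly. Then (a) still holds, and we check (b).

- The interval ending at $\sigma(\kappa_j)$ contains the breakpoint $\sigma(j+1)$.
- The interval ending at $\tau_1$ contains the breakpoint $\sigma(0)$.
- The interval $(\tau_i,\tau_{i+1})$ contains the crossing point of $\ell_i^0$ and $\ell_{i+1}^0$, because $z_i(0)=-\gamma_i<0$.

Hence (a) and (b) hold on a nonempty open set $\Theta\subseteq\mathbb R^N$ that depends only on $p$.

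For large $n$, let $D$ be the largest integer such that $(p+1)D\le n$ and all $D\beta_i$ are integers. Then $D=\Omega(n)$. Define
$$K=\mathbb N_D\cup\{2D,3D,\dots,pD\},\qquad q(\mathbb N_t)=DG_0(t/D)\quad(t\in\mathbb N_n).$$
The vector $q$ is integral, positive and nonincreasing, and the pivots are $D,2D,\dots,pD$.

For $y\in U$ let $m=\bar m+y$, where component $i$ is the slope at the pivot $iD$. Since $\ell_i^y(0)\ge G_y(0)=0$, we have $m\in M$. Moreover
$$g_m(t)=DG_y(t/D)\qquad\text{for all }t.$$
For $t\le D$ this holds because $b_t=D\min\{\ell_0,\ell_1^0\}(t/D)$ and $\ell_1^y\le\ell_1^0$ on $[0,1]$. For $t>D$ it holds because neither $b_t$ nor $\ell_0$ affects the respective minimum.

The set $Z=\bar m+U$ is elementary and has no neighbors, by (2). Let $T$ be any integral tuple with $T/D\in\Theta$. By (a), the pair $(T,Z)$ is admissible. A concave function with a breakpoint inside an interval lies strictly above its chord at every interior point. So (b) gives the condition of Proposition 6, and we obtain a facet with $N$ levels.

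There are $\Omega(D^N)$ such tuples $T$, and different tuples give different classes. □

## 5 Weak majorization for the even sizes

Our last result shows that Proposition 2 does not extend to unrestricted $p$, unless P = NP.

**Theorem 13.** *The following problem is NP-hard. Given a positive nonincreasing $q\in\mathbb Z^n$ in binary and a nonnegative $c\in\mathbb Z^n$, maximize $c^Tx$ over all $x\in\mathbb Z^n$ with $L_x(r)\le L_q(r)$ for every even $r\le n$.*

We go through an auxiliary problem on a path. Encoding by simultaneous congruences is a standard device; compare Lagarias [13]. A different hardness result for path-like integer programs is proved in [4].

**Lemma 14.** *Given odd positive integers $a_1,\dots,a_s$ in unary and integers $d_1,\dots,d_{s-1}$, it is NP-hard to compute the minimum over $y\in\mathbb Z^s$ of*
$$\Gamma(y)=\sum_{i<s}|a_iy_i-a_{i+1}y_{i+1}-d_i| .$$

**Proof.** We reduce from the unweighted maximum cut problem, which is NP-hard [10]. Assign the first odd primes $\pi_v$ to the vertices $v$ of a graph. For each ordered pair $(v,v')$ of adjacent vertices, form the congruence modulo $\pi_v\pi_{v'}$ which states that $\xi\equiv0\pmod{\pi_v}$ and $\xi\equiv1\pmod{\pi_{v'}}$. By the Chinese remainder theorem, the largest number of these congruences satisfied by one integer $\xi$ is the size of a maximum cut.

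Let $\|\xi\|_k$ be the distance from $\xi$ to $k\mathbb Z$. For $k=2h+1$,
$$2\|\xi\|_k+\|\xi+h\|_k+\|\xi-h\|_k=\begin{cases}k-1&\text{if }k\mid\xi,\\ k&\text{otherwise.}\end{cases}$$
Indeed, the sum is $2h$ for $\xi=0$, and it is $2\xi+(h+1-\xi)+(h-\xi)$ for $1\le\xi\le h$. The other cases follow by symmetry and periodicity. Replacing each congruence by four such terms, we see that it is NP-hard to minimize
$$\Psi(\xi)=\sum_{j=1}^J\|\xi-c_j\|_{k_j}$$
over $\xi\in\mathbb Z$, for odd moduli $k_j\ge3$ given in unary.

Let $A$ be the least prime greater than $\sum_jk_j$. Put $s=2J+1$, $a_i=A$ for odd $i$, $a_{2j}=k_j$, $d_{2j-1}=c_j$ and $d_{2j}=-c_j$. The terms of $\Gamma$ with indices $2j-1$ and $2j$ are
$$|Ay_{2j-1}-k_jy_{2j}-c_j|+|Ay_{2j+1}-k_jy_{2j}-c_j|.$$
Their sum is at least $A$ unless $y_{2j-1}=y_{2j+1}$. If all variables with odd index equal $\eta$, the minimum of $\Gamma$ over the other variables is $2\Psi(A\eta)\le\sum_jk_j<A$. Since $A$ is invertible modulo $\prod_jk_j$, we get $\min\Gamma=2\min\Psi$. □

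**Proof of Theorem 13.** Take an instance of Lemma 14. Let $\delta=\sum_i|d_i|$, $\Pi=\prod_ia_i$ and $B=4\delta+\Pi$. A minimizer $y$ has $\Gamma(y)\le\Gamma(0)=\delta$, so $|a_iy_i-a_1y_1|\le2\delta$ for all $i$. Adding $\Pi/a_i$ to every $y_i$ does not change $\Gamma$, so we may assume $2\delta\le a_1y_1<2\delta+\Pi$. Thus some minimizer lies in $\{0,\dots,B\}^s$.

Define odd integers by
$$t_0=1,\qquad o_i=t_{i-1}+a_i+1,\qquad t_i=o_i+a_i+1,$$
and let $n=t_s+1$ and $E=\delta+2nB+1$. Define affine functions $\ell_1,\dots,\ell_s$ by
$$\ell_1(t)=nB+sEt,\qquad\ell_i(t)-\ell_{i+1}(t)=d_i+E(t-t_i).$$
For $y\in\mathbb Z^s$ put $\ell_i^y(t)=\ell_i(t)+y_i(1-|t-o_i|)$.

Let $y\in\{0,\dots,B\}^s$. Then each $\ell_i^y$ is concave and differs from $\ell_i$ by at most $nB$ on $[0,n]$. So $\ell_i^y-\ell_{i+1}^y$ has the sign of $t-t_i$ at every integer $t\ne t_i$ in $[0,n]$. Hence $\min_j\ell_j^y(t)$ is attained

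- by $j=1$ for $t\le t_0$, and by $j=s$ for $t\ge t_s$;
- by $j=i$ for $t_{i-1}<t<t_i$;
- by $j=i$ or $j=i+1$ for $t=t_i$ with $0<i<s$.

The minimum is concave in $t$ and nonnegative at $t=0$. So there is a nonincreasing vector $x^y\in\mathbb Z^n$ with $x^y(\mathbb N_t)=\min_j\ell_j^y(t)$ for all $t\in\mathbb N_n$.

Let $q=x^0$, which is positive. For even $t$ we have $|t-o_i|\ge1$, so $\ell_i^y(t)\le\ell_i(t)$. Thus every $x^y$ is feasible. Define $c$ by
$$c^Tx=\sum_{i=1}^s\big(x(\mathbb N_{t_{i-1}})+2a_i\,x(\mathbb N_{o_i})+x(\mathbb N_{t_i})\big).$$
All these data have polynomial size.

Let $x$ be any feasible integral vector and put $y_i=L_x(o_i)-\ell_i(o_i)$. The concave function $L_x-\ell_i$ has the value $y_i$ at $o_i$, and it is nonpositive at the even points $o_i\pm1$. So it is at most $-a_iy_i$ at $t_{i-1}$ and at $t_i$. In other words, $L_x\le\ell_i^y$ at these two points, and $L_x(o_i)=\ell_i^y(o_i)$. For $0<i<s$ this gives
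$$2L_x(t_i)\le2\min\{\ell_i^y(t_i),\ell_{i+1}^y(t_i)\}=\ell_i^y(t_i)+\ell_{i+1}^y(t_i)-|a_iy_i-a_{i+1}y_{i+1}-d_i|.$$
We also have $\ell_i^y(t_{i-1})+2a_i\ell_i^y(o_i)+\ell_i^y(t_i)=(2a_i+2)\ell_i(o_i)$. Summing, we obtain
$$c^Tx\le\sum_{i=1}^s(2a_i+2)\ell_i(o_i)-\Gamma(y).$$
For $x=x^y$ with $y\in\{0,\dots,B\}^s$, equality holds throughout. So the optimal value is a known constant minus $\min\Gamma$. □

## 6 Conclusions

The description of the integer hull for weak $k$-majorization is the one-pivot case of a description that holds for all integral bounds on the sums of largest components. For $p\ge1$ pivots, the largest possible number of levels of a facet is exactly $2^p$. For fixed $p$, the largest possible number of classes of facets is $n^{2^p+o(1)}$. With one pivot the inequalities are given by a closed formula, also under integral bounds on the variables.

We do not know whether the logarithmic factor in Theorem 7 is needed for $p\ge2$. It also remains to decide which of the inequalities in Theorem 10 define facets.

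## References

[1] Balas, E., Bockmayr, A., Pisaruk, N. and Wolsey, L., On unions and dominants of polytopes, *Mathematical Programming* 99 (2004) 223–239.

[2] Bell, D.E., A theorem concerning the integer lattice, *Studies in Applied Mathematics* 56 (1977) 187–188.

[3] Berndt, S., Jansen, K. and Klein, K.-M., New bounds for the vertices of the integer hull, arXiv:2006.10847.

[4] Briański, M., Lassota, A., Pekárková, K., Pilipczuk, M. and Reuter, J., On integer programs that look like paths, arXiv:2510.22430.

[5] Cook, W., Hartmann, M., Kannan, R. and McDiarmid, C., On integer points in polyhedra, *Combinatorica* 12 (1992) 27–37.

[6] Dahl, G., *Polyhedra and optimization in connection with a weak majorization ordering*, Preprint 10, Department of Informatics, University of Oslo, 1994.

[7] Dahl, G. and Margot, F., Weak $k$-majorization and polyhedra, *Mathematical Programming* 81 (1998) 37–53.

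[8] Doignon, J.-P., Convexity in cristallographical lattices, *Journal of Geometry* 3 (1973) 71–85.

[9] Edmonds, J., Submodular functions, matroids, and certain polyhedra, in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, pp. 69–87.

[10] Garey, M.R., Johnson, D.S. and Stockmeyer, L., Some simplified NP-complete graph problems, *Theoretical Computer Science* 1 (1976) 237–267.

[11] Hartmann, M., *Cutting planes and the complexity of the integer hull*, Ph.D. thesis, Cornell University, 1989.

[12] Kim, J., Tawarmalani, M. and Richard, J.-P.P., Convexification of permutation-invariant sets and an application to sparse PCA, arXiv:1910.02573.

[13] Lagarias, J.C., The computational complexity of simultaneous Diophantine approximation problems, *SIAM Journal on Computing* 14 (1985) 196–209.

[14] Lenstra, H.W., Jr., Integer programming with a fixed number of variables, *Mathematics of Operations Research* 8 (1983) 538–548.

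[15] Marshall, A.W. and Olkin, I., *Inequalities: Theory of Majorization and Its Applications*, Academic Press, 1979.

[16] Scarf, H.E., An observation on the structure of production sets with indivisibilities, *Proceedings of the National Academy of Sciences USA* 74 (1977) 3637–3641.

[17] Schrijver, A., *Theory of Linear and Integer Programming*, Wiley, 1986.

[18] Yarotsky, D., Error bounds for approximations with deep ReLU networks, *Neural Networks* 94 (2017) 103–114.
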